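# Integral Online Flow Allocation: Perfect Weights Cannot Be Rounded, but Forests Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

In online flow allocation, impressions arrive at a known capacitated DAG and must be routed to a sink on arrival. Lavastida, Moseley, Ravi and Xu showed that one learned weight per node gives a near-optimal fractional routing. We study the problem when each impression must take a single path.

On unit-capacity graphs of depth $d$, no randomized algorithm has competitive ratio better than $d^{-1+o(1)}$, so greedy is essentially optimal. The ratio is at most $d^{-1/2+o(1)}$ even when the algorithm is given weights that are exactly optimal. Weight predictions for flows therefore cannot be rounded online.

A different prediction succeeds. For any product distribution on an $n$-node graph with unit capacities, $O(\log n)$ samples suffice to learn one next hop per node that is constant-competitive and instance robust. The same method is $\Omega(1/\log n)$-competitive in random order. We also determine the optimal worst-case robustness of fractional allocation, up to a constant factor.

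## 1 Introduction

Predictions learned from past data can take an online algorithm well beyond its worst-case guarantee. For allocation problems, a successful approach has two steps. A small set of learned weights first defines a near-optimal fractional solution, which is then rounded online. In load balancing on $M$ machines, rounding costs only a $\mathrm{poly}(\log\log M)$ factor [17, 19]. Lavastida, Moseley, Ravi and Xu [18] carried out the first step for network flows, with weights that are learnable and robust to changes in the instance. This paper concerns the second step.

**Online Flow Allocation Problem:** The input is a known DAG with node capacities and a sink $t$. Impressions arrive one at a time, each with a set of neighbors in the DAG. The algorithm irrevocably sends at most one unit of flow from the arriving impression to $t$, and it maximizes the total flow. An *integral* algorithm either rejects the impression or assigns it one path. We write $n$ for the number of nodes other than $t$, and $d$ for the largest number of these on a path.

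**Integrality and Worst-Case Robustness:** Any maximal allocation is $1/(d+1)$-competitive, and deterministic integral algorithms can do no better [18]. This leaves open the power of randomized algorithms, of fractional algorithms, and of integral algorithms with predictions. For $d=1$ the problem is online matching, where randomized integral algorithms match the optimal fractional ratio $1-1/e$ [15]. Offline, flows have no integrality gap at any depth. One might therefore expect integrality to be cheap online as well.

### 1.1 Overview of Results for Integral and Fractional Flows

**Limits of Weights:** Integrality turns out to cost a polynomial factor. In our hard instances, one fixed weight vector routes all $m$ impressions fractionally, and all of them can be routed integrally offline. Yet an online integral algorithm routes only $2^{O((\log\log m)^2)}$ of them.

**Forest Predictions:** We propose to predict one out-neighbor for each node. The predicted arcs split the graph into trees, and each tree carries one path. Learning a good forest requires no lower bound on capacities or loads.

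**Theorem 1 (Integral Flow Allocation, Informal).** *The following hold for unit capacities.*

1. *(Worst Case) No randomized algorithm has ratio better than $d^{-1+o(1)}$, even on planar graphs. (Theorem 3)*
2. *(Rounding) No randomized algorithm has ratio better than $d^{-1/2+o(1)}$, even when given exactly optimal weights. (Theorem 3)*
3. *(Learnability) For any product distribution, a constant-competitive forest can be learned in polynomial time from $O(\log n)$ samples. One sample, or random arrival order, gives ratio $\Omega(1/\log n)$. (Theorems 4 and 5)*
4. *(Instance Robustness) Changing $\gamma$ impressions costs the forest an additive $O(\gamma)$. (Theorem 6)*

**Theorem 2 (Fractional Flow Allocation, Informal).** *Suppose the prediction comes from an instance at distance $\gamma$ from the true one. The optimal fractional competitive ratio is $\Theta(1/\log(2+\min\{d,\gamma\}))$. (Theorem 7)*

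### 1.2 Related Work

**Algorithms with Predictions:** Proportional weights were studied for matching in [1], used as predictions for load balancing in [17, 19], and extended to other objectives in [8]. The closest work to ours is [18]. It learns $(1-\epsilon)$-optimal fractional weights from $\tilde O(n^2/\epsilon^2)$ samples of a product distribution, assuming sufficiently large loads. Our ratio is a smaller constant, but our allocation is integral, needs no such assumption, and uses logarithmically many samples.

**Online Routing:** With arbitrary source–sink pairs, logarithmic ratios are possible for fractional routing or for logarithmic capacities [3, 6]. Bartal, Fiat and Leonardi [4] proved a polynomial randomized lower bound for unit capacities, using requests with different destinations. With one sink, a path may switch onto any route it meets, so the conflicts have to come from the algorithm's own earlier choices. If only the first hop is irrevocable, our problem becomes a matroid problem with fractional ratio $1-1/e$ [12].

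**Allocation from Samples:** For general resource allocation, random order [16] or a single sample [11, 9] gives ratio $1-\epsilon$ when capacities are large. The bound of Faw, Singla and Wang [9] requires capacities $\Omega(\epsilon^{-2}\log(n/\epsilon))$. At unit capacity, the general guarantees decay like $1/d$.

**Other Related Work:** Our learner uses the confluent flow theorem of Chen, Kleinberg, Lovász, Rajaraman, Sundaram and Vetta [7]. A related reduction of gammoids to partition matroids appears in [5]. For a *known* product distribution, a constant ratio follows quickly from [7]; our contribution is to learn the forest from very little data. We also use multiplicative weights [2] and lexicographically optimal flows and bases [20, 10]. The integral lower bound builds on the folklore bisection adversary for list labeling, a problem introduced in [14]. The fractional lower bound uses a variant of the diamond graphs of [13].

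## 2 Integral Allocations and Forest Predictions

Let $G=(V\cup\{t\},E)$ with $n=|V|\ge2$. Every node can reach $t$ and has an integer capacity $C_v\ge1$. An instance $I$ is a sequence of $m$ impressions, and impression $i$ has neighborhood, or *type*, $N_i\subseteq V$. The maximum flow value is $\mathrm{OPT}(I)$, and it is attained by an integral flow. Lower bounds are against an oblivious adversary.

**Weights and Distance:** Given weights $\alpha$ on a layered graph, each impression and each node splits its flow among its out-neighbors in proportion to their weights. As in [18], the distance $\gamma$ between two instances is the $\ell_1$ distance between their vectors of type counts.

**Forests:** Suppose all capacities are one. A *forest* $\pi$ assigns an out-neighbor $\pi(v)$ to each $v\in V$. Its *trees* are the components formed by these arcs after $t$ is removed.

The algorithm $\mathrm{Greedy}(\pi)$ accepts an impression if it has a neighbor in an unused tree. It routes the impression from that neighbor along $\pi$, breaking ties by a fixed rule, and marks the tree as used. The resulting paths are disjoint.

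Let $\nu(\pi,I)$ be the size of a maximum matching between impressions and the trees in which they have neighbors. Greedy finds a maximal matching, so in every arrival order
$$\nu(\pi,I)/2\le \mathrm{Greedy}(\pi,I)\le\nu(\pi,I)\le \mathrm{OPT}(I).\tag{1}$$

Our positive results extend to all integer capacities. Replace each node $v$ by $\min\{C_v,m\}$ unit-capacity copies with the same neighbors. This changes $n$ to at most $nm$.

### 2.1 Putting the Results in Context

Table 1 compares competitive ratios. The integral rows are for unit capacities.

| Setting | Previously | This paper |
|---|---|---|
| Integral, randomized, adversarial | $\ge 1/(d+1)$ [18] | $\le d^{-1+o(1)}$ |
| Integral, given optimal weights | $\ge 1/(d+1)$ [18] | $\le d^{-1/2+o(1)}$ |
| Integral, unknown product distribution | $\ge 1/(d+1)$ [18] | $\Omega(1)$ from $O(\log n)$ samples |
| Integral, random order | $\ge 1/(d+1)$ [18] | $\Omega(1/\log n)$ |
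| Fractional, prediction at distance $\gamma$ | $\Omega(1/\log(2+d))$ [6] | $\Theta(1/\log(2+\min\{d,\gamma\}))$ |

*Table 1: Comparison with earlier guarantees.*

Three gaps remain. We do not settle the adversarial integral problem when all capacities are a constant larger than one. With optimal weights, the true exponent lies between $1/2$ and $1$. In random order, a constant ratio may be possible.

**Paper Organization:** Sections 3, 4 and 5 state the results on weights, learnability and robustness, with technical overviews. Appendices A, B and C contain the full proofs.

## 3 Integral Flows: Limits of Weights

**Theorem 3.** *For every sufficiently large $d$, there are two layered planar DAGs with unit capacities and depth at most $d$. Each comes with a distribution over instances in which all impressions can be routed. The following hold for every randomized integral online algorithm, even one that knows the distribution.*

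*(a) On the first graph, $\mathbb E[\mathrm{ALG}]\le 2^{O((\log\log d)^2)}\,d^{-1}\,\mathrm{OPT}$.*

*(b) On the second graph, $\mathbb E[\mathrm{ALG}]\le 2^{O((\log\log d)^2)}\,d^{-1/2}\,\mathrm{OPT}$, although the weights $\alpha\equiv1$ fully route every impression of every instance.*

*For each fixed $\epsilon>0$ and infinitely many $d$, the respective ratios are $O(d^{-1+\epsilon})$ and $O(d^{-1/2+\epsilon})$ on graphs with $n=d^{O(1)}$.*

### Technical Overview

**From Routing to Labeling:** The graph merges many entry points into a final layer of $2m$ nodes. Disjoint paths cannot change their left-to-right order. An integral algorithm must therefore give each accepted impression a *label* in $\{1,\dots,2m\}$ that increases with its entry point. Fractional flows pass through one another and face no such constraint.

**Nested Bisection:** The adversary presents a block of impressions and then continues entirely to its left or entirely to its right, according to a fair coin. Serving any part of a block halves the labels that remain usable, in expectation. So only logarithmically many blocks are served. Each block is itself an instance of the same kind, which multiplies the loss while keeping the depth nearly linear in $m$.

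## 4 Integral Flows: Learnability of Forests

In this section all capacities are one.

**Theorem 4.** *Let $\mathcal D=\mathcal D_1\times\dots\times\mathcal D_m$ be an unknown product distribution over instances, and let $\epsilon\in(0,1/6)$. From $s=\lceil\epsilon^{-2}\ln n\rceil$ samples, a randomized polynomial-time algorithm computes a forest $\pi$ with*
$$\mathbb E_{\pi,\,I\sim\mathcal D}[\mathrm{Greedy}(\pi,I)]\ge(1/6-\epsilon)\,\mathbb E_{I\sim\mathcal D}[\mathrm{OPT}(I)]$$
*when impressions arrive in index order. Half of this bound holds in any order.*

By Theorem 3, independence cannot be dropped, however many samples are available.

**Theorem 5.** *There are polynomial-time integral algorithms with ratio $\Omega(1/\log n)$ in each of the following settings.*

*(a) An arbitrary instance of known length arrives in uniformly random order.*

*(b) The instance is drawn from a product distribution and arrives in any order, and the algorithm has one sample.*

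### Technical Overview

If we knew where the optimum enters the graph on average, we could round that flow to a forest using [7]. With few samples we may never see most of the relevant entry nodes, and there are too many forests for a union bound.

The learner instead maintains a routable guess of the entry distribution and rounds the guess to a forest. It runs Greedy on a fresh sample, then lowers the guess on trees that stayed unused and raises it elsewhere. If Greedy did poorly, the unused trees contain a constant fraction of the guess. In expectation they contain little of the true distribution, since otherwise they would have been used. An entropy potential shows that this can happen for only $O(\log n)$ rounds.

## 5 Integral and Fractional Flows: Robustness

**Instance Robustness of Forests:** The guarantee of Theorem 4 survives adversarial edits.

**Theorem 6.** *Let $\pi$ be the forest of Theorem 4 and let $\hat I\sim\mathcal D$. An adversary who sees both chooses an instance $I$ at distance $\gamma$ from $\hat I$, in any order. Then*
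$$\mathbb E[\mathrm{Greedy}(\pi,I)]\ge(1/12-\epsilon)\,\mathbb E[\mathrm{OPT}(I)]-\mathbb E[\gamma]/2.$$

*Proof.* Suppose $\gamma_-$ impressions are deleted and $\gamma_+$ are inserted. Then $\nu(\pi,I)\ge\nu(\pi,\hat I)-\gamma_-$ and $\mathrm{OPT}(\hat I)\ge\mathrm{OPT}(I)-\gamma_+$. Theorem 4 and (1) give $\mathbb E[\nu(\pi,I)]\ge(1/6-\epsilon)\mathbb E[\mathrm{OPT}(I)]-\mathbb E[\gamma]$. Apply (1) once more. ∎

Tossing a coin between this algorithm and a maximal allocation keeps half of this guarantee. It also gives worst-case ratio $1/(2d+2)$, which is nearly optimal by Theorem 3.

**Robustness of Fractional Flows:** Weights that are $(1-\epsilon)$-optimal for $\hat I$ give value at least $(1-\epsilon)\mathrm{OPT}(I)-2\gamma$ on $I$ [18]. The next theorem determines what can be guaranteed once this bound becomes vacuous.

**Theorem 7.**

*(a) Without predictions, a deterministic fractional algorithm has ratio $\Omega(1/\log(2+\min\{d,\mathrm{OPT}\}))$.*

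*(b) Let $\epsilon,\lambda\in(0,1/2]$. Given weights that are $(1-\epsilon)$-optimal for an instance at unknown distance $\gamma$, a fractional algorithm obtains at least*
$$\max\Big\{(1-\lambda)\big((1-\epsilon)\mathrm{OPT}-2\gamma\big),\ \frac{\Omega(\lambda)\,\mathrm{OPT}}{\log(2+\min\{d,\gamma\})}\Big\}.$$

*(c) Every randomized fractional algorithm has ratio $O(1/\log(2+\min\{d,\gamma\}))$, even when it is given an entire instance within distance $\gamma$ of the true one.*

### Technical Overview

The new algorithm spreads each impression as evenly as possible over the nodes that are less than half full. For such a flow, the nodes with utilization at least $x$ lie behind a cut of capacity $O(1/x)$. Integrating these cuts over $x$ gives a dual solution whose cost does not depend on the size of the graph. In the lower bound, a typical impression must cross, in expectation, logarithmically many nodes that later impressions will need.

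## A Lower Bounds for Integral Online Flow Allocation

### A.1 The Graph

Write $[W]=\{1,\dots,W\}$. A *bus* of width $W$ is a row of unit-capacity nodes numbered by $[W]$ from left to right. We connect buses in three ways.

- An *$M$-fan* leads from width $W$ to width $MW$. Node $x$ points to $M(x-1)+1,\dots,Mx$.
- A *shuffle* leads from width $W$ through width $W+1$ back to width $W$. In its first step, $x$ points to $x$ and $x+1$. In its second step, $y$ points to $\{y-1,y\}\cap[W]$.
- A *halving* leads from width $2W$ to width $W$. Nodes $2x-1$ and $2x$ point to $x$.

In every step, if $x<x'$ then each out-neighbor of $x$ is at most each out-neighbor of $x'$. Hence arcs do not cross, and **disjoint paths keep their left-to-right order**.

A *$(W,\ell)$-merger* places two buses of width $W$ side by side. It applies $\ell$ shuffles to the resulting bus of width $2W$, followed by a halving.

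Fix integers $M_1,\dots,M_L\ge2$. Put $m_j=M_1\cdots M_j$, with $m_0=1$, and $W_j=2m_j$. In the *short* graph let $\ell_j=2W_j$. In the *long* graph let $\ell_j=(2W_j)^2$.

The graph $G_0$ is a single bus of width $2$, which is also its output bus. We build $G_j$ as follows.

1. Place $2^{M_j}$ copies of $G_{j-1}$ from left to right, with addresses in $\{0,1\}^{M_j}$ in lexicographic order.
2. Apply an $M_j$-fan to the output bus of each copy.
3. Combine the resulting buses by a complete binary tree of $(W_j,\ell_j)$-mergers. The last bus is the output bus of $G_j$.

Finally, every node of the output bus of $G_L$ points to $t$. The graph is layered and planar. Its depth and size satisfy
$$d=\Theta\Big(\sum_{j}M_j\ell_j\Big),\qquad n=O\big(2^{M_1+\dots+M_L}\,W_L\,d\big).\tag{2}$$

### A.2 The Instances

A *level-0 block* is one impression adjacent to both nodes of a copy of $G_0$.

A *level-$j$ block* in a copy of $G_j$ is generated as follows. Draw independent fair bits $z_1,\dots,z_{M_j}$. For $i=1,\dots,M_j$ in turn, present an independent level-$(j-1)$ block, called the $i$-th *child*, in the copy of $G_{j-1}$ with address
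$$z_1\cdots z_{i-1}\,1\,0\cdots0.$$
If $z_i=1$, all later children lie to the right of child $i$. If $z_i=0$, they all lie to its left. The bit $z_i$ is independent of $z_1,\dots,z_{i-1}$ and of everything presented up to the end of child $i$.

The instance is one level-$L$ block, so it has $m=m_L$ impressions. At most $m_j=W_j/2$ impressions enter any copy of $G_j$.

**Lemma 8.** *In both graphs, all $m$ impressions can be routed on disjoint paths.*

*Proof.* Fans preserve disjointness, so consider a $(W,\ell)$-merger. Paths enter at positions $x_1<\dots<x_q$, where $q\le W/2$. Give path $i$ the target position $2i$.

In the first step of a shuffle, move path $i$ from its current position $x$ to $\min\{x+1,\max\{x,2i\}\}$. In the second step, move it from its current position $y$ to $\max\{y-1,\min\{y,2i\}\}$. These moves follow arcs. Termwise minima and maxima of strictly increasing sequences are strictly increasing, so the paths stay disjoint.

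Each shuffle brings every path that is not at its target one position closer. After $2W\le\ell$ shuffles all paths are at their targets, and the halving keeps them disjoint. ∎

**Lemma 9.** *In the long graph, the weights $\alpha\equiv1$ put load at most one on every node.*

*Proof.* Loads in $G_0$ are at most $1/2$, and fans do not increase the maximum load. Consider a $(W,(2W)^2)$-merger whose input loads are at most one. Its total flow is at most $W/2$.

The first step of a shuffle averages neighboring loads. A full shuffle applies the symmetric stochastic matrix $P=\mathrm{Id}-\frac14\Delta$, where $\Delta$ is the Laplacian of a path on $2W$ vertices. So the maximum load does not increase during the shuffles.

The eigenvalues of $P$ are $\cos^2(\pi h/(4W))$ for $0\le h<2W$. The unit eigenvector for $h=0$ is constant, and the other unit eigenvectors have entries of magnitude at most $1/\sqrt W$. Since $\cos^2x\le e^{-x^2}$ on $[0,\pi/2]$, every entry of $P^{(2W)^2}$ is at most
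$$\frac1{2W}\Big(1+2\sum_{h\ge1}e^{-\pi^2h^2/4}\Big)\le\frac1W.$$
Each load is therefore at most $1/2$ before the halving and at most one after it. ∎

### A.3 Bounding the Online Algorithm

The input distribution is fixed, so by averaging it suffices to consider a deterministic algorithm. The *label* of an accepted impression is the position of its path in the final bus. Labels strictly increase with the left-to-right order of the entry points.

The *span* of a block is zero if none of its impressions is accepted. Otherwise it is its largest label minus its smallest label, plus one.

**Lemma 10.** *Fix a block of level $j\ge1$ by its position in the arrival sequence. Let $S$ be its span, and let $S_1,\dots,S_{M_j}$ be the spans of its children. For every $\theta\in(0,1]$,*
$$\mathbb E\Big[\sum_iS_i^\theta\Big]\le\frac5\theta\,\mathbb E[S^\theta].$$

*Proof.* Call child $i$ *served* if $S_i>0$. Let $\sigma$ be the first served child. Let $\tau$ be the first served child after $\sigma$ with $z_\tau\ne z_\sigma$. Either index is $\infty$ if no such child exists. We split the sum into three parts.

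*The child $\sigma$.* It contributes at most $S^\theta$.

*Children with $\sigma<i\le\tau$.* This event, the bit $z_\sigma$ on this event, and the span $S_i$ are all determined before $z_i$ is used. If the event holds and $S_i>0$, then $\tau=i$ with conditional probability $1/2$. Therefore
$$\sum_i\mathbb E\big[S_i^\theta\,\mathbf 1\{\sigma<i\le\tau\}\big]=2\sum_i\mathbb E\big[S_i^\theta\,\mathbf 1\{\tau=i\}\big]\le2\,\mathbb E[S^\theta].$$

*Children with $i>\tau$.* Call a served child *low* if its bit is $1$ and *high* if its bit is $0$. A low child lies to the left of all later children, and a high child lies to their right. In particular, every low child is to the left of every high child.

For $\tau<i\le M_j+1$, both kinds occur before $i$. Let $h_i$ be the number of integers strictly between the largest label of an earlier low child and the smallest label of an earlier high child. The labels of child $i$ lie in this gap, so $S_i\le h_i$. Also $h_{\tau+1}\le S$.

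If child $i$ is not served, then $h_{i+1}=h_i$. If it is served, the next gap is the part to its left or the part to its right, according to the fair bit $z_i$. These parts have total size at most $h_i$. By concavity, the conditional expectation of $h_{i+1}^\theta$ is then at most $2^{-\theta}h_i^\theta$. Combining the two cases,
$$(1-2^{-\theta})\,\mathbb E\big[S_i^\theta\,\mathbf 1\{i>\tau\}\big]\le\mathbb E\big[(h_i^\theta-h_{i+1}^\theta)\,\mathbf 1\{i>\tau\}\big].$$
Summed over $i$, the right side telescopes to at most $\mathbb E[S^\theta]$.

Since $1-2^{-\theta}\ge\theta/2$, the three parts total at most $(3+2/\theta)\,\mathbb E[S^\theta]$. ∎

**Proof of Theorem 3.** The sum of $S^\theta$ over all level-0 blocks equals $\mathrm{ALG}$. The level-$L$ block has span at most $2m$. Applying Lemma 10 at every level gives $\mathbb E[\mathrm{ALG}]\le(5/\theta)^L(2m)^\theta$. Take $\theta=L/\log_2(2m)$, which is at most one because $m\ge2^L$. Then
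$$\mathbb E[\mathrm{ALG}]\le\Big(\frac{10\log_2(2m)}{L}\Big)^{L}.\tag{3}$$
By Lemma 8, $\mathrm{OPT}=m$. It remains to choose the parameters.

For a large number $X$, let $L=\lfloor\log_2\log_2X\rfloor$ and $M_j=\lceil X^{2^{-j}}\rceil$. Since $2\le X^{2^{-L}}<4$, we have
$$m\ge X/4,\qquad m_j\le2^jX^{1-2^{-j}}\le X\log_2X,\qquad M_jm_j\le2X\log_2X.$$
By (2), the short graph has depth $O(X\log^2X)$ and the long graph has depth $O(X^2\log^3X)$. By (3), $\mathbb E[\mathrm{ALG}]\le2^{O((\log\log X)^2)}$.

Taking $X=d/\log^3d$ in the short graph proves (a). Taking $X=\sqrt d/\log^2d$ in the long graph, together with Lemma 9, proves (b).

For the last claim, let every $M_j$ equal a constant $M$ with $20\log_2M\le M^\epsilon$, and let $L$ grow. Then (3) is at most $m^\epsilon$. By (2), the two depths are $\Theta(m)$ and $\Theta(m^2)$, and $n=m^{O(1)}$. ∎

## B Learnability of Forests for Online Flow Allocation

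### B.1 Preliminaries on Routable Supplies

For $b\in\mathbb R_{\ge0}^V$ and $Z\subseteq V$, write $b(Z)=\sum_{v\in Z}b_v$ and $|b|=b(V)$. Let $\mathcal P$ be the set of vectors $b$ such that supplies $b_v$, injected at the nodes $v$, can be routed to $t$ with load at most one on every node. A node's load includes its own supply, so $b_v\le1$.

The set $\mathcal P$ is a polymatroid [20]. It is defined by the constraints $b(Z)\le\rho(Z)$, where the submodular function $\rho(Z)$ is the maximum flow from $Z$ to $t$. A set is *tight* if its constraint holds with equality. Unions of tight sets are tight.

A flow is *confluent* if each node sends all its outgoing flow along one arc. We use the following published result.

**Theorem 11 (Chen et al. [7]).** *Suppose nonnegative node demands in a directed graph can be routed fractionally to a given set of sinks, with load at most one on every node. Then one can find in polynomial time a confluent flow, with load at most one on every node, that routes at least one third of the total demand.*

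**Corollary 12.** *Given $b\in\mathcal P$, one can compute a forest such that, for any $g$ of its trees, the set $Z$ of nodes outside those trees satisfies $b(Z)\ge|b|/3-g$.*

*Proof.* Take the in-neighbors of $t$ as the sinks, and stop each flow path at the first sink it meets. Apply Theorem 11, and let $b'\le b$ be the demand that is routed. Point the sinks to $t$. Point every other node along its outgoing flow, or arbitrarily if it carries none.

Each tree contains exactly one sink, so it has $b'$-mass at most one. Hence $b(Z)\ge b'(Z)\ge|b|/3-g$. ∎

For $w\in\mathbb R^V_{>0}$, define
$$H_w(b)=\sum_vb_v\Big(1+\ln\frac{w_v}{b_v}\Big),\qquad\Psi(w)=\max_{b\in\mathcal P}H_w(b),$$
where a term with $b_v=0$ is zero. We will use the inequality
$$x\big(1+\ln(y/x)\big)\le y\qquad(x\ge0,\ y>0).\tag{4}$$

Define $b^w\in\mathcal P$ by progressive filling [10]. Raise $x$ from $0$ to $1$, keeping $b_v=xw_v$ for every unfrozen $v$, and freeze a coordinate as soon as it belongs to a tight set. There are at most $n$ breakpoints, and each can be found by linear programming. All coordinates of $b^w$ are positive because every node reaches $t$.

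**Lemma 13.** *If $w'_v=\mu_vw_v$ with $\mu_v>0$, then $\Psi(w')\le\Psi(w)+\sum_v(\mu_v-1)\,b^w_v$.*

*Proof.* Let $c_v=\ln(w_v/b^w_v)\ge0$. For $u>0$, the set $\{v:c_v\ge u\}$ consists of the coordinates frozen by time $e^{-u}$, so it is tight for $b^w$. Integrating over $u$ gives $\langle b,c\rangle\le\langle b^w,c\rangle$ for every $b\in\mathcal P$. By (4),
$$H_{w'}(b)=\langle b,c\rangle+\sum_vb_v\Big(1+\ln\frac{\mu_vb^w_v}{b_v}\Big)\le\langle b^w,c\rangle+\sum_v\mu_vb^w_v.$$
The right side equals $H_w(b^w)+\sum_v(\mu_v-1)b^w_v$, and $H_w(b^w)\le\Psi(w)$. ∎

### B.2 The Learning Algorithm

**Algorithm 1.** The inputs are instances $I_1,\dots,I_s$, a rate $\eta\in(0,1/4]$, and a number $w_0>0$. Initially $w_v=w_0$ for all $v$. For $r=1,\dots,s$:

1. Compute $b^w$, and round it to a forest $\pi_r$ by Corollary 12.
2. Run $\mathrm{Greedy}(\pi_r)$ on $I_r$. Let $g_r$ be the number of accepted impressions. Let $Z_r$ be the set of nodes in trees that remain unused.
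3. Multiply $w_v$ by $1-2\eta$ for $v\in Z_r$, and by $1+\eta$ for $v\notin Z_r$.

Output $\pi_r$ for a uniformly random $r\in[s]$.

The next lemma makes no distributional assumption.

**Lemma 14.** *For every input sequence and every $b^*\in\mathcal P$,*
$$\frac{3\eta}{1-2\eta}\sum_{r=1}^s\big(g_r+b^*(Z_r)\big)\ \ge\ |b^*|\big(s\ln(1+\eta)+\ln w_0\big)+|b^*|-nw_0.$$

*Proof.* Initially $\Psi\le nw_0$ by (4). In round $r$, exactly $g_r$ trees are used. By Lemma 13 and Corollary 12, $\Psi$ increases by at most
$$\eta|b^w|-3\eta\,b^w(Z_r)\le3\eta g_r.$$
The final weights therefore satisfy $\Psi(w)\le nw_0+3\eta\sum_rg_r$.

On the other hand, $b_v^*\le1$ gives
$$\Psi(w)\ge\sum_vb^*_v(1+\ln w_v)=|b^*|\big(1+\ln w_0+s\ln(1+\eta)\big)-\ln\frac{1+\eta}{1-2\eta}\,\sum_rb^*(Z_r).$$
Both $3\eta$ and $\ln\frac{1+\eta}{1-2\eta}$ are at most $\frac{3\eta}{1-2\eta}$. Combining the two bounds proves the lemma. ∎

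### B.3 Product Distributions

**Proof of Theorem 4.** Let $k=\mathbb E[\mathrm{OPT}]$. The expected number of impressions with a nonempty neighborhood is at least $k$. By independence, such an impression exists with probability at least $1-e^{-k}$, and every forest routes the first one. If $k<1$, this already gives value at least $k/2$. So assume $k\ge1$.

Run Algorithm 1 on the samples with $\eta=\epsilon$ and $w_0=1/n$. Fix an optimal integral solution for each instance. Let $b^*_v$ be the probability that $v$ is the first node of one of its paths. Then $b^*\in\mathcal P$ by convexity, and $|b^*|=k$.

For $Z\subseteq V$, let $q_i(Z)=\Pr_{N_i\sim\mathcal D_i}[N_i\cap Z\ne\emptyset]$. For every $Z$ we have $b^*(Z)\le\sum_iq_i(Z)$.

Let $Z_{r,i}\supseteq Z_r$ be the set of nodes in unused trees just before impression $i$ of round $r$. That impression is independent of $Z_{r,i}$, and it is accepted exactly when it has a neighbor in $Z_{r,i}$. Hence
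$$\mathbb E[b^*(Z_r)]\le\sum_i\mathbb E[q_i(Z_{r,i})]=\mathbb E[g_r].$$

Take expectations in Lemma 14. Since $k\ge1=nw_0$ and $\ln n\le\epsilon^2s$,
$$\frac{6\epsilon}{1-2\epsilon}\sum_r\mathbb E[g_r]\ge k\big(s\ln(1+\epsilon)-\ln n\big)\ge ks\Big(\epsilon-\frac32\epsilon^2\Big).$$
It follows that $\frac1s\sum_r\mathbb E[g_r]\ge(1/6-\epsilon)k$.

The sample $I_r$ is independent of $\pi_r$, so $\mathbb E[g_r]$ is also the expected value of $\mathrm{Greedy}(\pi_r)$ on a fresh instance. The claim for arbitrary order follows from (1). ∎

### B.4 Random Order and a Single Sample

**Proof of Theorem 5.** (a) Assume $\mathrm{OPT}\ge1$. Choose $s=O(\log n)$ with $s\ln(5/4)-\ln(4sn)\ge s/5$. Put $p=1/(2s)$, $\eta=1/4$ and $w_0=1/(4sn)$.

We generate the random order as follows. Each impression independently joins *group* $r$ with probability $p$ for each $r\in[s]$, and group $\infty$ with probability $1/2$. It also draws an independent uniform key from $[0,1]$. Impressions arrive by group, and within a group by key. An algorithm that knows $m$ can reproduce this joint distribution by drawing the group sizes and cutting its input accordingly.

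Let $I_r$ be group $r$, and consider Algorithm 1 on $I_1,\dots,I_s$. The online algorithm picks a uniformly random $r^*\in[s]$ in advance. It only simulates the rounds before $r^*$, routes group $r^*$ by $\mathrm{Greedy}(\pi_{r^*})$, and rejects all other impressions. Its expected value is $\frac1s\sum_r\mathbb E[g_r]$.

Fix an optimal integral solution. Let $O$ be its set of impressions, and let $v(i)$ be the first node on the path of $i\in O$. Define the random vector
$$b^*=p\sum_{i\in O\text{ in group }\infty}\mathbf e_{v(i)}\ \in\ \mathcal P.$$
Then $\mathbb E|b^*|=\mathrm{OPT}/(4s)\ge nw_0$.

We claim that $\mathbb E[b^*(Z_r)]\le\mathbb E[g_r]$. Fix $i\in O$, all the keys, and the groups of all other impressions. Compare placing $i$ in group $\infty$ with placing it in group $r$. The forest $\pi_r$ is the same in both cases, and round $r$ runs identically up to the position of $i$'s key. If $v(i)\in Z_r$ in the first case, then its tree is unused at that position, so $i$ is accepted in the second case. The second case has probability $p$. Hence
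$$p\cdot\Pr[i\text{ is in group }\infty\text{ and }v(i)\in Z_r]\le\Pr[i\text{ is accepted in round }r].$$
Summing over $i\in O$ proves the claim.

Lemma 14 holds for every outcome, so we may apply it to the random vector $b^*$ and take expectations:
$$3\sum_r\mathbb E[g_r]\ge\frac{\mathrm{OPT}}{4s}\cdot\frac s5.$$
The online algorithm therefore obtains at least $\mathrm{OPT}/(60s)$ in expectation.

(b) Draw groups and keys for the indices $1,\dots,m$. Run Algorithm 1 on the groups of the sample, with the parameters above. By the analysis of (a), $\frac1s\sum_r\mathbb E[g_r]\ge\mathbb E[\mathrm{OPT}]/(60s)$.

Given the groups and keys, $\pi_r$ depends only on the sample's impressions in earlier groups. Replacing the impressions of group $r$ by the corresponding impressions of a fresh instance $I$ therefore leaves the law of $g_r$ unchanged. So $\mathbb E[\nu(\pi_r,I)]\ge\mathbb E[g_r]$, and (1) completes the proof. ∎

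## C Optimal Robustness for Fractional Online Flow Allocation

### C.1 An Algorithm Whose Ratio Is Independent of the Graph

**Algorithm 2.** Call a node *open* if its load is below $C_v/2$, and *closed* otherwise. Reject an impression if it has no path to $t$ through open nodes. Otherwise route half a unit through open nodes. Among all such flows $f$, choose one whose utilizations $f_v/C_v$, sorted in decreasing order, are lexicographically smallest. Here $f_v$ counts only the current impression's flow through $v$.

The flow can be found by a sequence of linear programs. Loads never exceed $C_v/2+1/2\le C_v$.

**Lemma 15.** *Let $f$ be the flow chosen for an impression, and let $x>0$. There is a set $K_x$ of total capacity at most $1/(2x)$ that meets every path to $t$ that uses only currently open nodes and starts at a node $v$ with $f_v\ge xC_v$.*

*Proof.* Work in the graph consisting of the impression, the open nodes and $t$. Split each open node $v$ into an arc $(v^-,v^+)$, and call this arc *heavy* if $f_v\ge xC_v$. Form an auxiliary graph containing all arcs that are not heavy, together with the reverse of every arc that carries flow. Let $U$ be the set of vertices that cannot reach $t$ in the auxiliary graph.

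Every arc leaving $U$ is heavy. No flow enters $U$, since the reverse of such an arc would lead out of $U$. So at most $1/2$ unit of flow leaves $U$. The nodes whose arcs leave $U$ therefore have total capacity at most $1/(2x)$. Let $K_x$ be this set of nodes.

It remains to show that $v^-\in U$ for every heavy arc $(v^-,v^+)$. Suppose not. Follow an auxiliary path from $v^-$ to $t$, and return to $v^-$ by reversing a flow path from $v^-$ to $t$. Push a small amount of flow around this closed walk. This decreases $f_v$, increases no heavy arc, and keeps all other utilizations below $x$. That contradicts the choice of $f$. ∎

**Lemma 16.** *If $\mathrm{OPT}\ge1$, Algorithm 2 satisfies $\mathrm{OPT}\le\big(2+8\ln(4\,\mathrm{OPT})\big)\,\mathrm{ALG}$.*

*Proof.* Suppose $a$ impressions are accepted, so that $\mathrm{ALG}=a/2$. Let $f^j$ and $K^j_x$ be the flow and cuts of the $j$-th accepted impression. Put $\delta_j=1/(8j^2)$, and define node lengths
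$$y_v=\sum_{j=1}^a\int_{\delta_j}^{1/2}\mathbf 1\{v\in K^j_x\}\,dx.$$
By Lemma 15,
$$\sum_vC_vy_v\le\sum_{j=1}^a\int_{\delta_j}^{1/2}\frac{dx}{2x}=\sum_{j=1}^a\ln(2j)\le a\ln(2a).$$

Consider any path of a rejected impression. Let $u$ be the last node on this path that is closed at the end of the algorithm. The part of the path from $u$ onward was entirely open whenever $u$ received flow. By Lemma 15, this part meets $K^j_x$ for every $0<x\le f^j_u/C_u$. Since $f^j_u/C_u\le1/2$, its length is at least
$$\sum_j\Big(\frac{f^j_u}{C_u}-\delta_j\Big)\ge\frac12-\frac{\pi^2}{48}>\frac14.$$

The optimum therefore routes at most $4\sum_vC_vy_v$ from rejected impressions. It routes at most $a$ from accepted ones. So $\mathrm{OPT}\le a(1+4\ln(2a))$, and $a\le2\,\mathrm{OPT}$ gives the claim. ∎

**Proof of Theorem 7(a) and (b).** We recall the algorithm of [3, 6] for the dependence on $d$. Give node $v$ the length $y_v=\big((d+1)^{\mathrm{load}_v/C_v}-1\big)/d$, and route each impression continuously along paths of length below one. A full node has length one, so capacities are respected. Each unit of flow raises $\sum_vC_vy_v$ by at most $2\ln(d+1)$. All paths of an impression that is not fully routed have length at least one. Hence $\mathrm{OPT}\le(1+2\ln(d+1))\,\mathrm{ALG}$.

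A convex combination of fractional online algorithms, each simulated separately, is again a feasible online algorithm. Averaging the algorithm above with Algorithm 2 proves (a).

For (b), combine the weight algorithm of [18], with coefficient $1-\lambda$, and the algorithm of (a), with coefficient $\lambda$. The guarantee of [18] quoted in Section 5 gives the first term of the maximum. If $\mathrm{OPT}\ge8\gamma$, that term is at least $\mathrm{OPT}/8$, which implies the second bound. If $\mathrm{OPT}<8\gamma$, the second bound follows from (a). ∎

### C.2 A Matching Lower Bound

**Proof of Theorem 7(c).** Let $D_0$ be one unit-capacity node, which is both an entry and an exit. The graph $D_j$ consists of four copies of $D_{j-1}$, two *upstream* and two *downstream*. Every exit of an upstream copy points to every entry of both downstream copies. The entries of $D_j$ are those of its upstream copies, and its exits are those of its downstream copies.

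By induction, $D_j$ has $2^j$ layers of $2^j$ nodes each, and it contains $2^j$ disjoint entry–exit paths. Connect the exits of $D_L$ to $t$.

To *mark* $D_0$, mark its node. To mark $D_j$, choose one upstream copy and one downstream copy uniformly at random, and mark both recursively. All choices are independent. This marks exactly one node in each layer of $D_j$, and each node is marked with probability $2^{-j}$.

Mark $D_L$. For each layer, from first to last, present one impression adjacent only to the marked node of that layer.

The marked nodes of $D_j$ have disjoint paths to its exits. Indeed, by induction this holds inside the two chosen copies, and the paths from the chosen upstream copy can continue through the downstream copy that was not chosen. Thus $\mathrm{OPT}=2^L$.

The marked node of layer $x$ lies in a nested sequence of copies of $D_1,\dots,D_L$. Let $u(x)$ be the number of these copies in which it lies in the upstream half. This number depends only on $x$. For uniformly random $x$, it has the distribution $\mathrm{Bin}(L,1/2)$.

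Suppose the node lies in the upstream half of its copy of $D_j$. Then every path from it crosses all $2^{j-1}$ layers of that copy's downstream half. The marks there have not yet been revealed, and each node there is marked with conditional probability $2^{-j}$. So any path chosen at this time meets $1/2$ a marked node there in expectation. These downstream halves are disjoint for different $j$.

Let $F_x\le1$ be the flow routed for the impression of layer $x$. The marked nodes have total capacity $2^L$, so
$$\sum_x\mathbb E[F_x]\,\frac{u(x)}2\le2^L.$$
Layers with $u(x)\ge L/4$ therefore contribute at most $8\cdot2^L/L$. By Hoeffding's inequality, there are at most $e^{-L/8}2^L\le8\cdot2^L/L$ other layers. Hence
$$\mathbb E[\mathrm{ALG}]\le\frac{16}{L}\,\mathrm{OPT}.$$

The depth is $2^L$, and all instances are within distance $2^{L+1}$ of any fixed one, which we give to the algorithm as its prediction. Taking $L=\lfloor\log_2\min\{d,\gamma/2\}\rfloor$ proves the claim when $\min\{d,\gamma/2\}\ge2$. Otherwise the claim is trivial. ∎
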